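\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\bx}{\bar x}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Extremality of families of sets without subdifferential calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the \emph{extremal principle for families of
sets} of Cuong, Kruger and Thao, including its primal-dual condition, for Clarke
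normals in Banach spaces and Fr\'echet normals in Asplund spaces. All the dual
conclusions are read off a single inequality: a normal vector is dominated by an
explicit sublinear function. The Clarke normal comes from the Hahn--Banach
theorem, and the Fr\'echet normal is constructed from the definition of an
Asplund space. No generalized separation theorem, sum rule, renorming or
separable reduction is needed.
\end{abstract}

\noindent\textbf{Keywords:} extremal principle; stationarity; separation;
Asplund space

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B20

\section{Introduction and preliminaries}

The \emph{extremal principle} of Kruger \& Mordukhovich \cite{KruMor80} does for
nonconvex sets what the separation theorem does for convex ones. If closed sets
can be pulled apart near a common point by arbitrarily small translations, then
they have, at nearby points, normals whose norms add up to one and whose sum is
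almost zero. With Fr\'echet normals, this holds exactly in Asplund spaces, as
shown by Mordukhovich \& Shao \cite{MorSha96}.

The principle has been strengthened in several directions. Kruger \cite{Kru03}
weakened the assumption to \emph{approximate stationarity}. Mordukhovich et al.\
\cite{MorTreZhu03} replaced translations by set-valued deformations. Zheng \& Ng
\cite{ZheNg11} added a \emph{primal-dual condition}, which says that the normals
point almost exactly across the gap between the sets. Cuong, Kruger \& Thao
\cite[Theorem~3.4]{CuoKruTha24} combined these features in one statement about
arbitrary families of closed sets. It is reproduced below as Theorem~\ref{T3.2},
and our aim is to simplify its proof.

The existing proof has several layers. In \cite{CuoKruTha24}, the theorem is
deduced from a local separation statement. That statement follows from a global
one after a ball is added to the collection as an extra set. The global
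statement refines those in \cite{ZheNg11,BuiKru19}. Its proof is omitted in
\cite{CuoKruTha24} and supplied by Cuong \& Kruger
\cite[Theorem~3.1]{CuoKru24}. This is the closest complete argument known to us,
and the recent paper \cite{CuoKruTha26} relies on it too. It combines the Ekeland
variational principle with three sum rules: the convex one, the Clarke one and
the fuzzy rule of Fabian \cite{Fab89}. The last of these is itself a substantial
theorem, proved by separable reduction, smooth renorming and the Borwein--Preiss
variational principle \cite{BorPre87}; see \cite{Fab89,CutFab16}.

We replace this chain by two observations. First, the Ekeland principle, applied
to the distance to the diagonal of $X^n$, yields a sublinear function which
encodes all the dual conclusions of the theorem. It remains to find a normal to
\emph{one} closed set lying, up to a small error, below this function. The
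reduction takes less than a page and is the same for both types of normals.
Second, such a normal can be found directly. In the Clarke case this takes a few
lines. In the Fr\'echet case, one differentiates a sequence of sublinear
functions and passes to the limit along nested balls.

All spaces are real. We write $Y^*$ for the dual of a normed space $Y$,
$B_\de(y)$ for an open ball, $\B$ for the open unit ball, and $d(y,A)$ for the
distance from $y$ to $A$, with $d(y,\emptyset)=+\infty$. The product $X^n$
carries the maximum norm, so its dual carries the sum norm. A function
$p:Y\to\R$ is \emph{sublinear} if it is subadditive and positively homogeneous.
Inequalities between functions, such as $y^*\le p$, are pointwise.

Let $a\in A\subset Y$. The \emph{Fr\'echet normal cone} $N^F_A(a)$ consists of
all $y^*\in Y^*$ such that $\ang{y^*,u-a}\le o(\|u-a\|)$ as $A\ni u\to a$. The
\emph{Clarke tangent cone} $T^C_A(a)$ consists of all $z\in Y$ such that,
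whenever $A\ni u_k\to a$ and $t_k\downarrow0$, there are $z_k\to z$ with
$u_k+t_kz_k\in A$. It is a convex cone \cite{Cla83}. The functionals which are
nonpositive on it form the \emph{Clarke normal cone} $N^C_A(a)$. For both types
of normals,
\begin{equation}\label{prod}
N_{A_1\times\dots\times A_n}(a_1,\dots,a_n)\subset
N_{A_1}(a_1)\times\dots\times N_{A_n}(a_n).
\end{equation}
For $N^F$, vary one coordinate at a time. For $N^C$, note that
$(0,\dots,z,\dots,0)$ is tangent to the product when its $i$th entry $z$ is in
$T^C_{A_i}(a_i)$.

A Banach space is \emph{Asplund} if each continuous convex function on it has a
dense set of points of Fr\'echet differentiability. Finite products of Asplund
spaces are Asplund \cite{NamPhe75}. Besides these facts and the Hahn--Banach
theorem, we use only the \emph{Ekeland variational principle} \cite{Eke74}: if
$A$ is a closed subset of a Banach space, $f:A\to[0,+\infty)$ is continuous,
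$\omega\in A$, $\eta,\lambda>0$ and $f(\omega)<\eta\lambda$, then there is an
$a\in A$ with $\|a-\omega\|\le\lambda$ and $f(u)-f(a)\ge-\eta\|u-a\|$ for all
$u\in A$.

Section~\ref{S2} constructs normals below a sublinear function.
Section~\ref{S3} proves the extremal principle and uses only the statement of
Lemma~\ref{L2.1}.

\section{Sublinear separation}\label{S2}

The next lemma separates a closed set from an open convex cone which it avoids
near the vertex.

\begin{lemma}[Sublinear separation]\label{L2.1}
Let $A$ be a closed subset of a Banach space $Y$, $a\in A$, and let $p:Y\to\R$ be
continuous and sublinear. Suppose that $p(a-u)\ge0$ for all $u\in A$ near $a$.
\begin{enumerate}
\item There is a $b^*\in N^C_A(a)$ with $b^*\le p$.
\item If $Y$ is Asplund and $\eps>0$, then there are $b\in A\cap B_\eps(a)$ and
$b^*\in N^F_A(b)$ with $b^*\le p+\eps\|\cdot\|$.
\end{enumerate}
\end{lemma}

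Part (ii) is obtained by repeating the following step. It finds a small ball in
which a given set almost lies in a half-space.

\begin{lemma}[Flattening]\label{L2.2}
Let $S$ be a bounded subset of an Asplund space $Y$, $a\in S$, $\ga\in(0,1)$, and
let $q:Y\to\R$ be continuous and sublinear. Then there are $b\in S$,
$\de\in(0,\ga)$ and $b^*\in Y^*$ such that $b^*\le q$, $q(a-b)<\ga$ and
\begin{align}
q(b-u)&>-\ga\de\quad\text{for all }u\in S,\label{far}\\
\ang{b^*,b-u}&>-\ga\de\quad\text{for all }u\in S\cap B_\de(b).\label{near}
\end{align}
\end{lemma}

\begin{proof}
Set $\sigma:=\ga/3$, and let $U$ be an open ball centred at $a$ such that
$q(a-y)+q(y-a)<\sigma$ for all $y\in U$. For $y,h\in Y$, define
\[
v(y):=\inf_{u\in S}q(y-u),\qquad
\varphi(h):=\sup\Big\{\frac{v(z+th)-v(z)}{t}\;\Big|\;t>0,\ z\in U,\ z+th\in U\Big\}.
\]
The function $v$ is finite and $v(z+th)\le v(z)+tq(h)$. Hence $\varphi$ is finite
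and $\varphi\le q$. It is clearly positively homogeneous. It is also
subadditive: if $z$ and $z+t(h+h')$ are in $U$, then, for large $m$, they are
joined within $U$ by $2m$ steps equal alternately to $th/m$ and $th'/m$, and the
increments of $v$ along these steps add up to at most
$t\varphi(h)+t\varphi(h')$.

Thus $\varphi$ is convex and continuous, so it has a Fr\'echet derivative $b^*$
at some point $e$. For all $h\in Y$, we have
$\ang{b^*,h}\le\varphi(e+h)-\varphi(e)\le\varphi(h)\le q(h)$. By homogeneity,
after replacing $e$ by a large positive multiple, we have
\begin{equation}\label{diff}
\varphi(e-h)\le\varphi(e)-\ang{b^*,h}+\sigma\quad\text{for all }h\in\B.
\end{equation}
Take a segment $[z,z+te]\subset U$ with $v(z+te)-v(z)>t(\varphi(e)-\sigma)$, and
cut it into $m$ equal parts. With $\de:=t/m$, one of the parts $[y,y+\de e]$
satisfies
\begin{equation}\label{steep}
v(y+\de e)-v(y)>\de\varphi(e)-\sigma\de.
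\end{equation}
The whole segment is compact, so for large $m$ we also have $\de<\ga$ and
$B_\de(y)\subset U$.

Choose $b\in S$ with $q(y-b)<v(y)+\sigma\de$. Since $v(y)\le q(y-a)$,
\[
q(a-b)\le q(a-y)+q(y-b)<\sigma+\sigma\de<\ga.
\]
For $u\in S$, we have $q(b-u)\ge q(y-u)-q(y-b)>-\sigma\de$, which gives
\eqref{far}. Now let $u\in S\cap B_\de(b)$ and $h:=u-b$. Then $y+h\in U$ and
$v(y+h)\le q(y-b)<v(y)+\sigma\de$. Using \eqref{steep}, the definition of
$\varphi$ and \eqref{diff} in turn, we get
\[
\de\varphi(e)-2\sigma\de<v(y+\de e)-v(y+h)\le\varphi(\de e-h)
\le\de\varphi(e)-\ang{b^*,h}+\sigma\de.
\]
Hence $\ang{b^*,h}<3\sigma\de$, which is \eqref{near}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2.1}]
(i) If $z\in T:=T^C_A(a)$, then $a+t_kz_k\in A$ for some $t_k\downarrow0$ and
$z_k\to z$, and so $p(-z)\ge0$. Therefore
$g(h):=\inf_{z\in T}p(h-z)\ge-p(-h)$ is finite. As $T$ is a convex cone, $g$ is
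sublinear, $g\le p$, and $g\le0$ on $T$. The Hahn--Banach theorem gives a linear
functional $b^*\le g$. It is continuous and has the required properties.

(ii) We may assume that $\eps<1/3$. Set $\eps_k:=2^{-k-1}\eps$ for $k\ge0$. We
construct points $a_k\in A$, numbers $\de_k\in(0,\eps)$ and continuous sublinear
functions $p_k$ such that
\begin{equation}\label{ind}
p_k(a_k-u)>-\eps_k^2\de_k\quad\text{for all }u\in S_k:=A\cap B_{\de_k}(a_k).
\end{equation}
Start with $a_0:=a$, $p_0:=p$ and a sufficiently small $\de_0$. Given
\eqref{ind}, apply Lemma~\ref{L2.2} to $S_k$, $a_k$, $\ga:=\eps_{k+1}^2\de_k$ and
$q_k:=p_k+\eps_k\|\cdot\|$. Denote the resulting $b,\de,b^*$ by
$a_{k+1},\de_{k+1},p_{k+1}$. Then $\de_{k+1}<\eps_k\de_k$ and
\[
\eps_k\|a_k-a_{k+1}\|=q_k(a_k-a_{k+1})-p_k(a_k-a_{k+1})<2\eps_k^2\de_k.
\]
Consequently,
\[
B_{\de_{k+1}}(a_{k+1})\subset B_{3\eps_k\de_k}(a_k)\subset B_{\de_k}(a_k).
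\]
In particular, $S_{k+1}\subset S_k$, so \eqref{near} gives \eqref{ind} for $k+1$.

The balls are nested and their radii tend to zero. Hence $a_k\to b\in A$, and
\begin{equation}\label{lim}
\|b-a_k\|\le3\eps_k\de_k<\de_k/2\quad\text{for all }k\ge0.
\end{equation}
In particular, $b\in B_\eps(a)$. For $k\ge1$, the functions $p_k$ are linear, so
$p_{k+1}\le q_k$ means $\|p_{k+1}-p_k\|\le\eps_k$. Thus $p_k\to b^*$ in $Y^*$.
By induction, $p_{k+1}\le q_k\le p+\eps\|\cdot\|\le L\|\cdot\|$ for all $k$ and a
suitable constant $L>0$. Therefore $b^*\le p+\eps\|\cdot\|$.

It remains to check that $b^*\in N^F_A(b)$. For $u\in S_1\setminus\{b\}$, let $k$
be the largest index with $u\in S_k$. By \eqref{lim}, we have
$\de_{k+1}<2\|u-b\|$, and $k\to\infty$ as $u\to b$. By \eqref{far} and
\eqref{lim},
\[
q_k(b-u)\ge q_k(a_{k+1}-u)-q_k(a_{k+1}-b)>-(1+3L)\eps_{k+1}\de_{k+1}.
\]
Since $q_k\le b^*+(\|p_k-b^*\|+\eps_k)\|\cdot\|$, it follows that
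\[
\frac{\ang{b^*,u-b}}{\|u-b\|}\le\|p_k-b^*\|+\eps_k+2(1+3L)\eps_{k+1}.
\]
The right-hand side tends to zero as $u\to b$.
\end{proof}

\begin{remark}\label{R1}
\begin{enumerate}
\item
No novelty is claimed for the statement of Lemma~\ref{L2.1}. Part (i) is a
standard separation argument. Part (ii) also follows at once from the fuzzy sum
rule \cite{Fab89} applied to $p(a-\cdot)$ and the indicator function of $A$,
because every subgradient of $p$, at any point, is dominated by $p$. A reader
who takes that rule for granted, as the earlier proofs do, can skip
Lemma~\ref{L2.2} and the proof of (ii).
\item
We have not seen the above proof of (ii) elsewhere, but its ingredients have
precedents. Deriving approximate differentiability from an almost maximal slope,
as in \eqref{diff} and \eqref{steep}, is the idea of the Fabian--Preiss lemma
\cite{FabPre91}; see also \cite{Fit84,FabLoeWan06}. Infimal convolutions such as
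$v$ are a familiar way to decouple a function from a constraint. Passing to a
limit through summable corrections is in the spirit of
\cite{BorPre87,LinPre00}.
\end{enumerate}
\end{remark}

\section{Extremal principle for families of sets}\label{S3}

We now turn to the result of Cuong, Kruger \& Thao. Below, $n>1$,
$\Xi_1,\dots,\Xi_n$ are families of subsets of a normed space $X$,
$\Omega_1,\dots,\Omega_n$ are arbitrary subsets of $X$, and $\bx\in X$.

\begin{definition}[Approximate stationarity {\cite[Definition~3.2]{CuoKruTha24}}]
\label{D3.1}
We call $\{\Xi_1,\dots,\Xi_n\}$ \emph{approximately stationary} at $\bx$ with
respect to $\{\Omega_1,\dots,\Omega_n\}$ when every $\eps>0$ admits
$\rho\in(0,\eps)$, $\bx_i\in\Omega_i\cap B_\eps(\bx)$ and $A_i\in\Xi_i$ with
\[
d(\bx_i,A_i)<\eps\rho\quad(i=1,\dots,n),\qquad
\bigcap_{i=1}^n(A_i-\bx_i)\cap(\rho\B)=\emptyset.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~3.4]{CuoKruTha24}}]\label{T3.2}
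Suppose that $X$ is Banach, all members of $\Xi_1,\dots,\Xi_n$ are closed, and
the property in Definition~\ref{D3.1} holds. Given $\eps>0$ and $\tau\in(0,1)$,
one can find $\bx_i\in\Omega_i\cap B_\eps(\bx)$, $A_i\in\Xi_i$,
$x_i\in A_i\cap B_\eps(\bx)$, $x_i^*\in N^C_{A_i}(x_i)$ $(i=1,\dots,n)$ and
$x\in\eps\B$ satisfying
\begin{gather}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^n\|x_i^*\|=1,\label{sep}\\
\sum_{i=1}^n\ang{x_i^*,x+\bx_i-x_i}>\tau\max_{1\le i\le n}\|x+\bx_i-x_i\|.
\label{pd}
\end{gather}
When $X$ is Asplund, the same holds with $x_i^*\in N^F_{A_i}(x_i)$.
\end{theorem}

\begin{proof}
Let $N$ stand for $N^C$ in the first assertion and for $N^F$ in the second. Set
$\eta:=\min\{\eps,1-\tau\}/7$, and take $\rho$, $\bx_i$ and $A_i$ from
Definition~\ref{D3.1} with $\eta/2$ in place of $\eps$. In $Y:=X^n$, consider
\[
A:=\prod_{i=1}^n(A_i-\bx_i),\qquad\Delta:=\{(z,\dots,z)\mid z\in X\},\qquad
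r:=d(\cdot,\Delta).
\]
The sets $A$ and $\Delta$ are closed, $A\cap\Delta\cap(\rho\B)=\emptyset$, and
some $\omega\in A$ satisfies $r(\omega)\le\|\omega\|<\eta\rho/2$. The Ekeland
principle gives an $a\in A$ with $\|a-\omega\|\le\rho/2$ and
\begin{equation}\label{eke}
r(u)-r(a)\ge-\eta\|u-a\|\quad\text{for all }u\in A.
\end{equation}
Since $\|a\|<\rho$, we have $a\notin\Delta$ and $0<r(a)<\rho$. Choose $x\in X$ so
that $w:=(x,\dots,x)-a$ satisfies $(1-\eta)\|w\|<r(a)$. Then $0<\|w\|<2\rho$ and
$\|x\|<3\rho<\eps$. Define
\[
K:=\big\{y^*\in Y^*\mid \|y^*\|\le1,\ \ y^*|_\Delta=0,\ \
\ang{y^*,w}\ge(1-\eta)\|w\|\big\}.
\]

For each $u\in A$, the Hahn--Banach theorem gives a $y^*$ with $\|y^*\|\le1$,
$y^*|_\Delta=0$ and $\ang{y^*,-u}=r(u)$. It satisfies
\[
\ang{y^*,w}=\ang{y^*,-a}\ge r(u)-\|u-a\|,\qquad
\ang{y^*,a-u}\ge r(u)-r(a).
\]
The first estimate shows that $y^*\in K$ when $u$ is near $a$. In particular,
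$K\ne\emptyset$, and $s(h):=\sup_{y^*\in K}\ang{y^*,h}$ is continuous and
sublinear. The second estimate and \eqref{eke} then show that
$p:=s+\eta\|\cdot\|$ satisfies $p(a-u)\ge0$ for all $u\in A$ near $a$. By
Lemma~\ref{L2.1}, there are $b=(b_1,\dots,b_n)\in A$ and
$b^*=(b_1^*,\dots,b_n^*)\in N_A(b)$ such that
\begin{equation}\label{dom}
\|b-a\|<\eta\|w\|,\qquad b^*\le s+2\eta\|\cdot\|.
\end{equation}
By the definition of $K$, we have $s\le\|\cdot\|$, $s=0$ on $\Delta$, and
$s(-w)\le-(1-\eta)\|w\|$. Hence \eqref{dom} gives, respectively,
\[
\|b^*\|\le1+2\eta,\qquad\Big\|\sum_{i=1}^nb_i^*\Big\|\le2\eta,\qquad
\ang{b^*,w}\ge(1-3\eta)\|w\|.
\]
The last inequality implies $\|b^*\|\ge1-3\eta>1/2$.

Set $x_i:=\bx_i+b_i\in A_i$ and $x_i^*:=b_i^*/\|b^*\|$. Then
$\|x_i-\bx\|<\eta/2+2\rho<\eps$, and $x_i^*\in N_{A_i}(x_i)$ by \eqref{prod}.
Conditions \eqref{sep} hold because $4\eta<\eps$. Finally, the vector
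$w':=w+a-b$ has components $x+\bx_i-x_i$, and $\|w'-w\|<\eta\|w\|$. Therefore
\[
\frac{\ang{b^*,w'}}{\|b^*\|}>\Big(\frac{1-3\eta}{1+2\eta}-\eta\Big)\|w\|
\ge(1-6\eta)\|w\|\ge(1-7\eta)(1+\eta)\|w\|\ge\tau\|w'\|,
\]
which is \eqref{pd}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
Applying the Ekeland principle to a measure of non-intersection is the classical
opening of such proofs; cf.\ \cite{KruMor80,ZheNg11,BuiKru19,CuoKru24}. The
number $r(u)$ is the Chebyshev radius of $\{u_1,\dots,u_n\}$, and the relevance
of Chebyshev centres to generalized separation is noted in
\cite[Remark~1.2]{CuoKruTha26}. Working with $r$ lets us choose $x$ after the
variational step, so neither an extra set nor a weighted product norm is
required.
\item
In \cite{CuoKru24}, the fuzzy sum rule produces a subgradient and a normal at two
different points, and the primal-dual condition has to be carried from one point
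to the other. Here that condition is built into $K$ before any normal is sought.
This is why one computation serves both types of normals.
\end{enumerate}
\end{remark}

\end{document}
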